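# Tight Complexity of Fading-Memory Single-Loop Methods with Cyclic Variance Reduction for Nonconvex-Strongly Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang, Zhu, So, Cui and Sun showed that gradient descent-ascent (GDA), driven by a shuffled variance-reduced estimator, finds an $\epsilon$-stationary point of a nonconvex-strongly concave finite sum in $O(\kappa^2\epsilon^{-2})$ epochs for every data order. We determine how much is gained by replacing GDA with another single-loop update. We allow any time-invariant rule, linear or not, that receives one estimate per step, has fading memory, and commutes with orthogonal changes of coordinates. Under a fixed cyclic order of $n\ge2$ components, and for large $\kappa$, every such rule needs $\Omega(\kappa^{3/2}\epsilon^{-2})$ epochs to reach an $\epsilon$-stationary iterate. For Moreau-envelope stationarity it needs $\Omega(\kappa\epsilon^{-2})$. These lower bounds hold once the horizon exceeds a threshold that depends on the rule. A smoothed GDA attains both for every order, up to an additive $O(\kappa\log\kappa)$ term. With exact gradients, a rule in the same class achieves the smaller factors $\kappa^{5/4}$ and $\kappa^{1/2}$. Thus, in this class and under a worst-case order, shuffling with variance reduction cannot match its deterministic counterpart.

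## I. Introduction

Robust and adversarial learning from a finite dataset leads to the problem

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d} f(x,y):=\frac1n\sum_{i=1}^n f_i(x,y).\tag{P}$$

We study the nonconvex-strongly concave (NC-SC) case, with condition number $\kappa$. The goal is a nearly stationary point of $\Phi(x):=\max_y f(x,y)$.

Shuffling methods visit each component once per epoch. They were analyzed for minimax problems in [2]–[4]. Jiang et al. [1] combined shuffling with the SVRG estimator [5] and obtained a single-loop method that needs $O(\kappa^2\epsilon^{-2})$ epochs, whatever the order. This equals the bound in [6] for deterministic two-timescale GDA. The authors of [1] suggest that their approach may carry over to other update schemes.

Faster deterministic schemes are available. Smoothing [7] reduces the factor $\kappa^2$ to $\kappa$ after a final refinement [8]. Multi-loop acceleration reaches $\sqrt\kappa$ up to logarithms [9], which is optimal [10], [11]. Single-loop extragradient methods with momentum have recently attained accelerated rates in neighboring settings [12], [13].

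Known lower bounds do not say whether these gains survive shuffling. For individually smooth components, Zhou [14] proves that $\Omega(n+\min\{\kappa,\sqrt{n\kappa}\}\epsilon^{-2})$ component gradients are needed, which is far below $n\kappa^2\epsilon^{-2}$. Ha [15] proves an $\Omega(\kappa^2\epsilon^{-2})$ bound, but for GDA itself and on the larger Polyak–Łojasiewicz class. This leaves the following question.

*What is the best guarantee, valid for every data order, that a single-loop update can obtain from the estimator of [1]?*

Nested loops can always be rewritten as one loop with a counter, so the question needs a definition. We use fading memory in the sense of Boyd and Chua [16], together with orthogonal equivariance and one estimate per step. Our contributions are as follows.

- We prove a lower bound for every rule in this class. It holds for any fixed cyclic order, $n\ge2$, $d\ge4$, $\kappa$ above an absolute constant, and all sufficiently long horizons.
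- We give a rule that attains the lower bound for every sequence of permutations. It improves the leading term of [1] from $n\kappa^2\epsilon^{-2}$ to $n\kappa^{3/2}\epsilon^{-2}$ component gradients.
- We show that the same class is polynomially faster with exact gradients. The obstruction therefore comes from the shuffled estimator.

The table gives the leading coefficient of $l\Delta\epsilon^{-2}$ in the number of epochs. Here $l$ is the smoothness constant and $\Delta$ is the initial gap in Definition II.1.

| Method | $\Vert\nabla\Phi\Vert\le\epsilon$ | Moreau stationarity |
|---|---|---|
| Jiang et al. [1], any order | $O(\kappa^2)$ | not considered |
| Every rule in the class, fixed order | $\Omega(\kappa^{3/2})$ | $\Omega(\kappa)$ |
| Algorithm 1, any order | $O(\kappa^{3/2})$ | $O(\kappa)$ |
| Algorithm 1, exact gradients | $O(\kappa^{5/4})$ | $O(\kappa^{1/2})$ |

The lower bound limits guarantees that hold for all orders, such as that of [1]. It does not limit expected performance under random reshuffling.

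Lower bounds for stationary *linear* methods were developed in [17] using spectral arguments. Our rules may be nonlinear, and we use symmetry and a fixed-point continuation instead. As in [18], we prescribe a trajectory and then fit a function to it. A $\sqrt\kappa$ rescaling of the dual variable also appears in [19]. The construction in [15] uses a similar quadratic to turn a dual error into a primal one.

We write $z=(x,y)$ and use Euclidean norms. Coordinates are denoted by $x^{(i)}$ and standard basis vectors by $e_i$. The letters $c,C$ denote positive absolute constants that may change between lines, and $a\lesssim b$ means $a\le Cb$.

Section II states the assumptions, and Section III defines the methods. Section IV proves the lower bound, Section V proves the upper bounds, and Section VI concludes.

## II. Problem Setup and Preliminaries

**Assumption II.1.**

1. Each $f_i$ is $l$-smooth, that is, $\nabla f_i$ is $l$-Lipschitz.
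2. The function $f(x,\cdot)$ is $\mu$-strongly concave for every $x$. We put $\kappa:=l/\mu$.
3. The value $\Phi^*:=\inf\Phi$ is finite.

This is the setting of [1], whose norm convention changes $l$ by at most a factor $\sqrt2$. The individual components need not be concave in $y$.

**Lemma II.1** ([6, Lemma 4.3]). *The maximizer $y^*(x)$ of $f(x,\cdot)$ is $\kappa$-Lipschitz, $\Phi$ is $(1+\kappa)l$-smooth, and $\nabla\Phi(x)=\nabla_xf(x,y^*(x))$.*

The function $\Phi$ is $l$-weakly convex, being a supremum of such functions. Hence its Moreau envelope

$$M(u):=\min_x\{\Phi(x)+10l\|x-u\|^2\}$$

is $20l$-smooth and satisfies $\Phi^*\le M\le\Phi$. Put

$$\mathcal P_0:=[\Phi(x_0)-\Phi^*]+[\Phi(x_0)-f(z_0)].$$

This is within a factor $4$ of the initial potential in [1].

**Definition II.1.** Each of the following criteria specifies a residual $S$, a factor $\nu$, and an initial gap $\Delta$.

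- *Optimization stationarity (OS):* $S=\|\nabla\Phi\|$, $\nu=\kappa$, and $\Delta=\mathcal P_0$.
- *Moreau stationarity (MS):* $S=\|\nabla M\|$, $\nu=\sqrt\kappa$, and $\Delta=\mathcal P_0+\|\nabla_xf(z_0)\|^2/l$.

A point $x$ is $\epsilon$-stationary if $S(x)\le\epsilon$.

The criterion of [1] is OS. In the algorithm and all proofs we divide the components by $l$, so that $l=1$ and $\mu=1/\kappa$.

## III. Single-Loop Shuffling Methods with Variance Reduction

Write the step index as $k=tn+j$ with $0\le j<n$, and let $\pi_t$ be the permutation used in epoch $t$. The estimator of [1] is

$$G_k=(G_k^x,G_k^y):=\nabla f(z_{tn})+\nabla f_{\pi_t^j}(z_k)-\nabla f_{\pi_t^j}(z_{tn}).\tag{1}$$

We call $z_{tn}$ an *anchor*. Treating $f$ as a single component, so that $n=1$, gives exact gradients.

**Definition III.1.** A *single-loop rule* is a map $\mathcal U$ from bounded sequences in $\mathbb R^{2d}$ to $\mathbb R^{2d}$ with two properties.

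- **(F) Fading memory.** If uniformly bounded sequences converge term by term, their images converge to the image of the limit.
- **(E) Equivariance.** $\mathcal U(QH_0,QH_1,\dots)=Q\,\mathcal U(H_0,H_1,\dots)$ whenever $Q=\mathrm{diag}(Q_x,Q_y)$ with $Q_x,Q_y$ orthogonal.

Its iterates are

$$z_{k+1}=z_k+\mathcal U(G_k,G_{k-1},\dots,G_0,0,0,\dots).\tag{2}$$

The method of [1] is such a rule. So are the simultaneous, constant-parameter forms of heavy-ball momentum, Nesterov momentum, optimistic GDA and smoothed GDA, provided that their weights on old estimates are summable. The class also contains norm clipping and regularized normalization by exponential averages of squared norms.

The class excludes counters, decaying step-size schedules and coordinatewise scaling. It also excludes steps that request estimates at several points, such as extragradient steps.

The following method gives our upper bounds.

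**Algorithm 1: Smoothed shuffling GDA with variance reduction.** Let $p=20$, $\gamma=1/240$, $u_0=x_0$ and $m_0=0$. For $k=0,1,\dots$, compute $G_k$ by (1) and set

$$\begin{aligned}
u_{k+1}&=u_k-\tfrac\eta nG_k^x, & x_{k+1}&=u_{k+1}-G_k^x/p,\\
m_{k+1}&=\varrho m_k+\beta G_k^y, & y_{k+1}&=y_k+\tfrac\gamma nG_k^y+m_{k+1}.
\end{aligned}$$

We use two configurations, each with a rate parameter $\alpha$.

- *Shuffled:* any $n$ and any permutations, with $\varrho=\beta=0$ and $\alpha=\mu$.
- *Exact:* $n=1$, with $\alpha=\gamma\sqrt\mu$, $\varrho=\frac{1-\alpha}{1+\alpha}$ and $\beta=\frac{\gamma(\gamma-\alpha)}{1+\alpha}$.

**Remark III.1.** Both configurations are single-loop rules. With $G_{-1}=0$, the primal step is $-\frac\eta nG_k^x-(G_k^x-G_{k-1}^x)/p$. The dual step is a sum of past estimates with geometrically decaying weights.

## IV. Lower Bound Analysis

We feed the rule a dual estimate with a part that rotates once per epoch. At an anchor this part belongs to the true gradient, and it makes $\nabla\Phi$ large. By symmetry, the rule's responses to it cancel over the epoch. Smoothness allows the rotating part to be proportional to the dual displacement per epoch. That displacement can be of order $\sqrt\kappa$ times the primal one.

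Fix a rule $\mathcal U$, a criterion, $\epsilon>0$ and $n\ge2$. Take $d=4$ and $z_0=0$, and number the components $0,\dots,n-1$ in the order in which they are visited. Let $\delta>0$ be a sufficiently small absolute constant, and assume $\kappa\ge\delta^{-2}$. The constants in $O(\delta)$ and $O(\delta^2)$ are absolute. Put

$$\sigma:=\frac{50\epsilon}{\delta\nu},\qquad V_*:=\frac{7\sigma}{\delta n},\qquad v_*:=\frac{\sqrt\mu\,V_*}{\delta^2}.\tag{3}$$

### A. Prescribing the Estimates

Let $R$ rotate the $(y^{(2)},y^{(3)})$-plane by one $n$-th of a full turn and fix all other coordinates. For $\theta=(g,a,b)\in\mathbb R^3$, define

$$H(\theta):=(-ge_1,\ ae_1+be_2),\qquad U(\theta):=\mathcal U\big((R^{-s}H(\theta))_{s\ge0}\big).$$

Applying (E) to reflections shows that a coordinate which vanishes in all inputs also vanishes in the output. Hence

$$U(\theta)=\big(v(\theta)e_1,\ V(\theta)e_1+\zeta(\theta)\big),\qquad \zeta(\theta)\in\mathrm{span}(e_2,e_3).$$

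For the same reason, $v=0$ when $g=0$, and $V=0$ when $a=0$. By (F), the functions $v,V,\zeta$ are continuous.

**Lemma IV.1.** *There is a compact connected set $K\subset[0,4\epsilon]\times[0,\sigma]^2$ that contains $\theta^0:=(4\epsilon,0,0)$ and a point with $v=0$. Every $\theta\in K$ satisfies $a+b\le\sigma$ and*

$$|V(\theta)|\le V_*,\qquad 7b/n\le\delta|V(\theta)|,\qquad \big(g=4\epsilon\ \text{ or }\ a+b=\sigma\big).\tag{4}$$

*Proof.* For $(\tau,w)\in[0,2]\times[0,1]$, let

$$\theta(\tau,w):=\big(4\epsilon\min\{1,2-\tau\},\ (1-w)\sigma\min\{1,\tau\},\ w\sigma\min\{1,\tau\}\big).$$

Browder's theorem [20] states that, for any continuous $B:[0,2]\times[0,1]\to[0,1]$, the set $\{(\tau,w):B(\tau,w)=w\}$ has a connected component meeting both $\tau=0$ and $\tau=2$. Apply it to

$$B(\tau,w)=\min\{1,\ |V(\theta(\tau,w))|/V_*\},$$

and let $K$ be the image of that component under $\theta(\cdot,\cdot)$.

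If $w=1$, then $a=0$ and $B=0$. So every fixed point has $w=|V|/V_*<1$, and therefore $b\le w\sigma=\delta n|V|/7$. The other claims follow from the definition of $\theta(\tau,w)$. ∎

Until Theorem IV.1 we assume $v(\theta^0)>v_*$. Let $N$ be a large multiple of $n$. Since $K$ is connected, it contains a finite chain from $\theta^0$ to a point with $v=0$, with consecutive points at distance at most $1/N$. Cut the chain just before its first point with $v\le v_*$.

Let $\theta_k=(g_k,a_k,b_k)$ equal $\theta^0$ for $k\le2N$. Afterwards, let it follow the chain one link per step and then remain at the last point. Define $z_k$ by (2) with the *prescribed* inputs

$$G_k:=R^kH(\theta_k).$$

Below, $o(1)$ denotes a quantity that tends to zero as $N\to\infty$, uniformly in the step indices and the horizon. The rate may depend on $\mathcal U,n,\kappa,\epsilon$. "Bounded" has the same uniformity and is also uniform in $N$. Note that $v(\theta_k)>v_*$ for all $k$, and $v(\theta_k)=v_*+o(1)$ once the chain has ended.

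**Lemma IV.2.** *The iterates have the form $z_k=(\xi_ke_1,\ \omega_ke_1+c_k)$ with $c_k\in\mathrm{span}(e_2,e_3)$. Their steps are bounded, and $y_k=0$ for $k\le2N$. For large $N$,*

$$z_{k+1}-z_k=R^kU(\theta_k)+o(1)\qquad(k\ge N/2),\tag{5}$$

$$\xi_k-\xi_{k'}\ge v_*(k-k')/2\qquad(k\ge\max\{N,k'\}),\tag{6}$$

$$c_{k+n}-c_k=o(1)\qquad(k\ge0).\tag{7}$$

*Proof.* The form of $z_k$ and the vanishing of $y_k$ follow from the reflection argument above.

The sequences bounded by $4\epsilon+\sigma$ form a compact metrizable space in the product topology. By (F), $\mathcal U$ is bounded and uniformly continuous on this space. For $s\le k$ we have $\|G_{k-s}-R^{k-s}H(\theta_k)\|\le s/N$. Together with (E), this gives (5).

For $k'\ge N/2$, (6) follows from (5). The first $2N$ steps are the response to the constant input $H(\theta^0)$, and this response converges to $U(\theta^0)$. Thus $\xi_i=i\,v(\theta^0)+o(N)$ uniformly for $i\le N$. It follows that $\xi_N-\xi_{k'}\ge v_*(N-k')/2$ for $k'<N/2$, which completes (6).

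Finally, $\sum_{j=0}^{n-1}R^j$ vanishes on the rotating plane because $n\ge2$. So (5) implies (7) for $k\ge N/2$. For smaller $k$, both terms in (7) are zero. ∎

### B. Realizing the Estimates by a Finite Sum

Part (a) of the next lemma is the Whitney–Glaeser extension theorem [21], [22].

**Lemma IV.3.** *Let $w_i,q_i\in\mathbb R^m$, with $m\le8$, be finitely many points and vectors.*

*(a) Suppose that numbers $\phi_i$ satisfy, for all $i,j$,*

$$\|q_i-q_j\|\le L\|w_i-w_j\|,\qquad|\phi_j-\phi_i-\langle q_i,w_j-w_i\rangle|\le L\|w_i-w_j\|^2.$$

*Then some $CL$-smooth function $\phi$ on $\mathbb R^m$ has $\phi(w_i)=\phi_i$ and $\nabla\phi(w_i)=q_i$ for all $i$.*

*(b) Suppose that the first coordinates $s_i$ of the $w_i$ increase, and that*

$$\|w_{i+1}-w_i\|\le2(s_{i+1}-s_i),\qquad\|q_{i+1}-q_i\|\le L(s_{i+1}-s_i).$$

*Then some $CL$-smooth function $\phi$ has $\nabla\phi(w_i)=q_i$ for all $i$.*

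*Proof of (b).* Define $\phi_{i+1}=\phi_i+\langle q_i,w_{i+1}-w_i\rangle$. Up to sign, $\phi_j-\phi_i-\langle q_i,w_j-w_i\rangle$ is the sum of $\langle q_r-q_i,w_{r+1}-w_r\rangle$ over the links between $i$ and $j$. Its absolute value is at most $2L|s_j-s_i|^2$. Also $\|q_i-q_j\|\le L|s_i-s_j|$. Now apply (a). ∎

Fix $T\ge N/n$ and consider only indices $k\le nT$. Let $\mathcal I$ be the segment $\mathrm{conv}\{x_k:k\le nT\}$. We first construct the average function.

**Lemma IV.4.** *For large $N$, there is a $2\delta$-smooth function $F$, $\mu$-strongly concave in $y$, with the following properties.*

*(a) The residual $E_k:=G_k-\nabla F(z_k)$ vanishes if $n$ divides $k$ or if $k\le N$. For every $k$, its $y^{(1)}$-coordinate is zero and its $x^{(1)}$-coordinate is $o(1)$.*

*(b) For the objective*

$$f(x,y):=F(x,y)+\tfrac14\operatorname{dist}(x,\mathcal I)^2,\tag{8}$$

*we have $S(x_k)>\epsilon$ for all $k\le nT$.*

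*Proof.* Let $\Pi$ project $\mathbb R^4$ onto its last three coordinates. Let $A=3I-e_1e_4^\top-e_4e_1^\top$, whose eigenvalues lie in $[2,4]$. Identify $\mathrm{span}(e_2,e_3)$ with $\mathbb R^2$, and set

$$\begin{aligned}F(x,y)={}&\delta\nu\mu\langle x,\Pi y\rangle-\tfrac\mu2\langle y,Ay\rangle\\&+\phi_1\big(x^{(1)},\sqrt\mu\,y^{(1)},\sqrt\mu\,y^{(4)}\big)+\phi_2\big(x^{(1)},x^{(2,3)},y^{(2,3)}\big).\end{aligned}$$

We require

$$\begin{aligned}
\nabla\phi_1(\xi_k,\sqrt\mu\,\omega_k,0)&=\big(-g_k,\ a_k/\sqrt\mu+3\sqrt\mu\,\omega_k,\ -\sqrt\mu\,\omega_k\big)&&\text{for all }k,\\
\nabla\phi_2(\xi_k,0,c_k)&=\big(0,\ -\delta\nu\mu c_k,\ b_ke_2+3\mu c_k\big)&&\text{if }n\mid k\text{ or }k\le N.
\end{aligned}$$

Both functions come from Lemma IV.3(b). The points with $k<N$ lie on the first axis behind the point with $k=N$, and they share its prescribed gradient. We list the distinct ones in increasing order.

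From $k=N$ on, (3)–(5) give

$$\xi_{k+1}-\xi_k\ge v_*-o(1),\qquad\sqrt\mu\,|\omega_{k+1}-\omega_k|\le\delta^2v_*+o(1).$$

Hence $\phi_1$ can be chosen $O(\delta^2)$-smooth. By (7), $\phi_2$ can be chosen $o(1)$-smooth.

Since $\nu\mu\le1$ and $\mu\le\delta^2$, the smoothness constant of $F$ is at most $\delta+O(\delta^2)+o(1)\le2\delta$. Its strong concavity modulus is at least $2\mu-O(\delta^2)\mu-o(1)\ge\mu$.

Part (a) follows by differentiating $F$. At a non-anchor point, the only error in the $x^{(1)}$-coordinate comes from $\phi_2$. This error is $o(1)$ because an anchor lies at bounded distance.

For (b), note that the last term of (8) and its gradient vanish on $\mathcal I$. Fix $k$ and let $\bar k$ be a nearest multiple of $n$. Put

$$\tilde y=\omega_ke_1+c_{\bar k},\qquad q=a_ke_1+b_ke_2,\qquad w=y^*(x_k)-\tilde y.$$

By construction, $\nabla F(x_k,\tilde y)=(-g_ke_1,q)+o(1)$. Strong concavity gives $\|w\|\le\kappa\|q\|+o(1)$. The equation $\nabla_yF(x_k,y^*(x_k))=0$ then gives

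$$\|\mu Aw-q\|\le O(\delta^2)\|q\|+o(1).$$

We have $A^{-1}e_1=(3e_1+e_4)/8$ and $A^{-1}e_2=e_2/3$, so $\|\Pi A^{-1}q\|\ge\|q\|/8$. Therefore $\|\Pi w\|\ge\kappa\|q\|/16-o(1)$. Lemma II.1 now yields

$$\begin{aligned}
\|\Pi\nabla\Phi(x_k)\|&=\delta\nu\mu\|\Pi w\|+o(1)\ \ge\ \delta\nu\|q\|/16-o(1),\\
|\partial_1\Phi(x_k)|&\ge g_k-O(\delta^2)\sqrt\mu\,\|w\|-o(1)\ \ge\ g_k-O(\delta)\epsilon-o(1).
\end{aligned}$$

The last step uses $\sqrt\kappa\,\|q\|\le\nu\sigma=50\epsilon/\delta$.

If $g_k=4\epsilon$, the second bound exceeds $2\epsilon$. Otherwise $\|q\|\ge\sigma/\sqrt2$ by (4), and the first bound exceeds $2\epsilon$. Thus $\|\nabla\Phi(x_k)\|>2\epsilon$, which settles OS.

For MS we have $\nu\mu=\sqrt\mu$. The Lipschitz constants of $\nabla_xf$ in $y$ and of $\nabla_yf$ in $x$ are then at most $(\delta+O(\delta^2))\sqrt\mu+o(1)\le\sqrt\mu$. So $y^*$ is $\sqrt\kappa$-Lipschitz and $\Phi$ is $2$-smooth. The minimizer $\hat x$ defining $M(x)$ satisfies $\nabla\Phi(\hat x)=\nabla M(x)=20(x-\hat x)$. Consequently $\|\nabla\Phi(x)\|\le1.1\|\nabla M(x)\|$, which settles MS. ∎

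Next we split $f$ into components.

**Lemma IV.5.** *For large $N$, the function (8) is the average of $n$ one-smooth functions for which the cyclic estimator (1) returns the prescribed $G_k$ at every step $k\le nT$.*

*Proof.* Let $k>N$ be a non-multiple of $n$, let $\bar k$ be a nearest multiple, and put $s=|k-\bar k|$. Evaluate $v,V,\zeta$ at $\theta_k$, and write $\zeta=(R-I)\hat c$ in the rotating plane. By (5), for each fixed integer $i$,

$$\|z_{k+i}-z_k\|=\lambda_i+o(1),\qquad\lambda_i^2:=i^2(v^2+V^2)+\|(R^i-I)\hat c\|^2.$$

The chord length $\|(R^i-I)\hat c\|$ is nondecreasing in $\operatorname{dist}(i,n\mathbb Z)$. Hence $\lambda_i\ge\lambda_s\ge v_*$ whenever $\operatorname{dist}(i,n\mathbb Z)\ge s$. Also, $\lambda_s\le\Lambda$ for a constant $\Lambda$ independent of $N$ and $k$.

Use the approximation above for $|i|\le2\Lambda/v_*$, and use (6) for larger $|i|$. This gives

$$\|z_{k'}-z_k\|\ge\lambda_s/2\qquad\text{whenever }\operatorname{dist}(k'-k,n\mathbb Z)\ge s.\tag{9}$$

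Since $E_{\bar k}=0$ and $\|(R^s-I)e_2\|\le7s/n$, condition (4) gives

$$\|E_k\|\le\|G_k-G_{\bar k}\|+2\delta\|z_k-z_{\bar k}\|\le\delta s|V|+2\delta\lambda_s+o(1)\le4\delta\lambda_s.\tag{10}$$

Let $m=\lfloor n/2\rfloor$, and read congruences and component indices modulo $n$. Set $\chi_0=0$. For $1\le j<n$, we seek a function $\chi_j$ that has

- value $0$ and gradient $E_k$ at each $z_k$ with $k\equiv j$;
- value $0$ and gradient $0$ at each $z_k$ with $k\equiv0$ or $k\equiv j-m$.

We verify Lemma IV.3(a) with $L=8\delta$. A pair of points whose prescribed gradients both vanish needs no check. So consider a pair $k,k'$ with $k\equiv j$ and $k>N$.

If $k'\equiv0$ or $k'\equiv j-m$, then $\operatorname{dist}(k'-k,n\mathbb Z)\ge s$. By (9) and (10), $\|E_k\|\le8\delta\|z_{k'}-z_k\|$. This implies both conditions.

If $k'\equiv j$ and $k'\ne k$, then

$$\|E_k-E_{k'}\|\le|k-k'|/N+2\delta\|z_k-z_{k'}\|.$$

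Moreover, Lemma IV.4(a), (7) and (10) give

$$|\langle E_k,z_{k'}-z_k\rangle|\le o(1)|\xi_{k'}-\xi_k|+\|E_k\|\,\|c_{k'}-c_k\|=o(1)|k-k'|,$$

and likewise with $k$ and $k'$ exchanged. Both conditions now follow from (6).

Thus $O(\delta)$-smooth functions $\chi_j$ exist. Define

$$f_j:=f+\chi_j-\chi_{j+m}.$$

These functions average to $f$, and their smoothness constants are at most $\frac12+O(\delta)\le1$. At every anchor, $\nabla f_j=\nabla f$. At $z_k$ with $k\equiv j$, we have $\nabla f_j(z_k)=\nabla F(z_k)+E_k=G_k$. By induction on $k$, the method defined by (1) and (2) follows the prescribed trajectory. ∎

### C. Main Lower Bound

**Theorem IV.1.** *There are absolute constants $\kappa_0$ and $C$ with the following property. Fix $n\ge2$, $d\ge4$, $l>0$, $\kappa\ge\kappa_0$, $\epsilon>0$, a criterion, a permutation used in every epoch, and a single-loop rule. The rule may depend on all the preceding data. For every sufficiently large $T$, there is an instance satisfying Assumption II.1 with $y_0=y^*(x_0)$ such that*

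$$\Delta\le\frac{C\,T\epsilon^2}{\nu\sqrt\kappa\,l}\qquad\text{and}\qquad S(x_k)>\epsilon\quad\text{for all }k\le nT.$$

*Proof.* By (E), the rule never leaves a coordinate subspace that contains its inputs. We may therefore take $d=4$ and add $-\frac\mu2\|\cdot\|^2$ in any further dual coordinates. From now on $\delta$ is fixed, and $C$ may depend on it.

Suppose first that $v(\theta^0)\le v_*$. Prescribe the constant input $H(\theta^0)$. Let every component equal (8) with $F=-4\epsilon x^{(1)}-\frac\mu2\|y\|^2$. This instance reproduces the input and has $\|\nabla\Phi(x_k)\|=4\epsilon$. Since $\Phi$ is $\frac12$-smooth, $S(x_k)>\epsilon$ for both criteria. Finally,

$$\Phi(x_0)-\Phi^*\le4\epsilon\max_{k\le nT}\xi_k+16\epsilon^2,$$

and $\max_{k\le nT}\xi_k\le2v_*nT$ for large $T$. The claim follows from (3).

Otherwise, fix $N$ large enough for the preceding lemmas and use the instance of Lemma IV.5. We have $\nabla f(z_0)=(-4\epsilon e_1,0)$, so $y_0=y^*(x_0)$ and $\Phi(x_0)=F(z_0)$. It remains to bound $\Phi^*$ from below.

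Once the chain has ended, an epoch moves $x$ by at most $2nv_*$ and $y$ by at most $2nV_*$. At anchors, $\|\nabla_xF\|\le4\epsilon$ and $\|\nabla_yF\|\le\sigma$. By smoothness, $F$ decreases during such an epoch by at most

$$8\epsilon nv_*+2\sigma nV_*+4\delta n^2(v_*^2+V_*^2)\le\frac{C\epsilon^2}{\nu\sqrt\kappa},$$

where we used (3) and $\nu\ge\sqrt\kappa$. The total decrease in the earlier epochs is bounded independently of $T$.

Every point of $\mathcal I$ lies within distance $\Lambda'$ of some $x_{tn}$, where $\Lambda'$ does not depend on $T$. Given any $x$, put $r=\operatorname{dist}(x,\mathcal I)$ and choose an anchor with $\|x-x_{tn}\|\le r+\Lambda'$. Then

$$\Phi(x)\ge f(x,y_{tn})\ge F(z_{tn})-4\epsilon(r+\Lambda')-\delta(r+\Lambda')^2+r^2/4.$$

The sum of the last three terms is bounded below independently of $x$ and $T$. Hence $\Delta$ is at most $CT\epsilon^2/(\nu\sqrt\kappa)$ plus a term independent of $T$. That term is absorbed for large $T$. ∎

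**Corollary IV.1.** *In the setting of Theorem IV.1, for all sufficiently large $\Delta$, the rule needs $\Omega(\kappa^{3/2}l\Delta\epsilon^{-2})$ epochs for OS and $\Omega(\kappa l\Delta\epsilon^{-2})$ epochs for MS on some instance with initial gap at most $\Delta$.*

**Remark IV.1.** The threshold on $T$ depends on the rule, because the proof waits for the rule to forget when the run began. In particular, the rule must be fixed before the horizon. For a fixed positively homogeneous rule, such as a linear one, the rescaling $f_i\mapsto\lambda^2f_i(\cdot/\lambda)$ shows that the threshold does not depend on $\epsilon$. Corollary IV.1 then holds for every fixed $\Delta$ and all sufficiently small $\epsilon$.

## V. Convergence Analysis of Algorithm 1

The auxiliary symbols of Section IV are no longer in use.

### A. Basic Proximal Properties

Following the smoothing approach of [7], [8], define

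$$\Psi(u,y):=\min_x\big\{f(x,y)+\tfrac p2\|x-u\|^2\big\},\qquad\psi_u(y):=M(u)-\Psi(u,y).$$

Let $X(u,y)$ be the minimizer in the first formula. By the minimax theorem, $\min_y\psi_u(y)=0$. Let $Y(u)$ attain this minimum.

**Lemma V.1.**

*(a) $X=u-\nabla_xf(X,y)/p$. The map $X$ is $2$-Lipschitz in $u$ and $1$-Lipschitz in $y$.*

*(b) $\nabla\psi_u(y)=-\nabla_yf(X,y)$. The function $\psi_u$ is $2$-smooth and $\mu$-strongly convex.*

*(c) $\|\nabla M(u)-\nabla_xf(X,y)\|\lesssim\sqrt{\psi_u(y)}$. The quantities $\sqrt{\psi_u(y)}$, $\sqrt\mu\,Y(u)$ and $\nabla\psi_u(y)$ are $C$-Lipschitz in $u$.*

*(d) $(p-1)\|X(u,y)-X(u,y')\|^2\le\langle\nabla\psi_u(y)-\nabla\psi_u(y'),y-y'\rangle$.*

*Proof.* The identity in (a) is the optimality condition. It gives $(p-1)\|X-X'\|\le p\|u-u'\|+\|y-y'\|$, which proves (a). Part (b) follows from Danskin's theorem, part (a), and the preservation of strong concavity under infima.

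The function $u\mapsto\psi_u(y)$ is nonnegative and $C$-smooth, with gradient $\nabla M(u)-\nabla_xf(X,y)$. A nonnegative $L$-smooth function $\phi$ satisfies $\|\nabla\phi\|^2\le2L\phi$, so $\sqrt\phi$ is $\sqrt{L/2}$-Lipschitz. In particular,

$$\tfrac\mu2\|Y(u')-Y(u)\|^2\le\psi_u(Y(u'))\lesssim\|u-u'\|^2.$$

Together with (a) and (b), this proves (c).

The saddle operator of $f+\frac p2\|x-u\|^2$ is monotone, with modulus $p-1$ in $x$. At $(X(u,y),y)$ it equals $(0,\nabla\psi_u(y))$. This proves (d). ∎

### B. Controlling the Tracking Error

Put $\Gamma_t:=\|\nabla M(u_{tn})\|$ and $D_t:=\|\nabla_yf(z_{tn})\|$.

**Lemma V.2.** *Let $\eta\le1/4$. In either configuration there are numbers $W_t\ge0$, with $W_0\lesssim\mathcal P_0+\|\nabla_xf(z_0)\|^2$, such that the following hold with $s_t:=\eta(\Gamma_t+\sqrt{W_t})$:*

$$\max_{0\le j<n}\|G^x_{tn+j}-\nabla M(u_{tn})\|\lesssim\sqrt{W_t}+\eta\Gamma_t,\qquad\|x_{tn}-u_{tn}\|\lesssim\Gamma_t+\sqrt{W_t},\tag{11}$$

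$$W_{t+1}\le(1-c\alpha)W_t-cD_t^2+Cs_t\sqrt{W_t}+Cs_t^2.\tag{12}$$

*Proof.* We drop the indices at the current anchor and mark the next anchor by $+$. Write

$$X=X(u,y),\qquad\psi=\psi_u,\qquad g=\nabla\psi(y),\qquad r=\|x-X\|.$$

Initially $u=x_0$, so strong convexity in $x$ gives

$$\psi(y_0)+r^2\lesssim\Phi(x_0)-f(z_0)+\|\nabla_xf(z_0)\|^2.\tag{13}$$

*Shuffled configuration.* Set $W=\psi(y)+r^2$. Then (13) bounds $W_0$. Let

$$e:=r+\max_{0\le j\le n}\|z_{tn+j}-z\|,\qquad\omega:=\max_{0\le j\le n}\|u_{tn+j}-u\|.$$

By (1), every estimate in the epoch is within $e$ of $\nabla f(X,y)$. Hence, for $1\le j\le n$,

$$\|x_{tn+j}-X\|\le\omega+e/p,\qquad\|y_{tn+j}-y\|\le\gamma(\|g\|+e),\qquad\omega\le\eta(\|\nabla_xf(X,y)\|+e).$$

Since $1/p+\gamma\le1/10$, the first two bounds imply

$$e\le3r+2\gamma\|g\|+2\omega.$$

Using $\|g\|^2\le4\psi(y)$ and Lemma V.1(c), we obtain $\omega\lesssim s_t$ and then (11).

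The average dual estimate is within $e$ of $-g$. Therefore

$$\psi(y^+)\le\psi(y)-\tfrac\gamma2\|g\|^2+\tfrac\gamma2e^2,\qquad\|x^+-X(u,y^+)\|\le0.3r+2\gamma\|g\|+2\omega.$$

With $\gamma=1/240$, it follows that

$$\widetilde W:=\psi(y^+)+\|x^+-X(u,y^+)\|^2\le W-\tfrac\gamma4\|g\|^2-\tfrac12r^2+C\omega^2.$$

By Lemma V.1, replacing $u$ by $u^+$ gives $W^+\le\widetilde W+C\omega\sqrt{\widetilde W}+C\omega^2$. Since $\|g\|^2\ge2\mu\psi(y)$ and $D_t\le\|g\|+r$, this proves (12).

*Exact configuration.* Let $h=\nabla_yf(x,y)$, so that $\|h\|=D_t$ and $\|h+g\|\le r$. Define $\hat y=y-m$ and $w=y+m/\alpha$. The dual update becomes

$$\hat y^+=y+\gamma h,\qquad w^+=(1-\alpha)w+\alpha y+(\alpha/\mu)h.$$

With $Y=Y(u)$, set

$$\mathcal E=\psi(\hat y)+\tfrac\mu2\|w-Y\|^2,\qquad J=\langle g,m\rangle,\qquad W=\mathcal E+45r^2-10J.$$

Strong convexity gives $\|m\|\le\alpha\|w-\hat y\|\le2\gamma\sqrt{\mathcal E}$. Smoothness then gives $\|g\|\le3\sqrt{\mathcal E}$ and $\psi(y)\lesssim\mathcal E$. Thus

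$$|J|\le\mathcal E/40.\tag{14}$$

So $W$ is comparable to $\mathcal E+r^2$ at every state, and (11) follows from Lemma V.1. Initially $m=0$ and $\mathcal E\le2\psi(y_0)$, so (13) bounds $W_0$.

We first keep the center $u$ fixed. Let $\widetilde{\mathcal E},\tilde J,\tilde r,\widetilde W$ be the quantities above at the state $(u,\tilde x,y^+,m^+)$, where $\tilde x=u-\nabla_xf(x,y)/p$.

Strong concavity in $y$ and smoothness in $x$ give an inexact-oracle inequality of the type used in [23]. For every $y'$,

$$\psi(y')\ge\psi(y)-pr^2-\langle h,y'-y\rangle+\tfrac\mu2\|y'-y\|^2.\tag{15}$$

By convexity of the squared norm and $\alpha^2/\mu=\gamma^2$,

$$\begin{aligned}\tfrac\mu2\|w^+-Y\|^2\le{}&(1-\alpha)\big[\tfrac\mu2\|w-Y\|^2+\langle h,m\rangle\big]\\&+\alpha\big[\tfrac\mu2\|y-Y\|^2+\langle h,y-Y\rangle\big]+\tfrac{\gamma^2}2\|h\|^2.\end{aligned}$$

Apply (15) at $y'=\hat y$ and at $y'=Y$. The right side is then at most $(1-\alpha)\mathcal E-\psi(y)+pr^2+\frac{\gamma^2}2\|h\|^2$. Smoothness also gives

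$$\psi(\hat y^+)\le\psi(y)-\tfrac\gamma2\|g\|^2-(\tfrac\gamma2-\gamma^2)\|h\|^2+\tfrac\gamma2r^2.$$

Adding the two bounds and writing $Z=\|g\|^2+\|h\|^2$, we get

$$\widetilde{\mathcal E}\le(1-\alpha)\mathcal E-\tfrac\gamma4Z+21r^2.\tag{16}$$

To control $\tilde r$, let $\tilde g=\nabla\psi(y^+)$ and $B=\langle\tilde g-g,y^+-y\rangle$. The update gives

$$B=\tilde J-\varrho J-\beta\langle g,h\rangle+\gamma\langle\tilde g-g,h\rangle.$$

By cocoercivity, $\|\tilde g-g\|^2\le2B$, so the last term is at most $B/2+\gamma^2\|h\|^2$. Since $0\le\beta\le\gamma^2$, we obtain $B\le2(\tilde J-\varrho J)+3\gamma^2Z$.

Lemma V.1(a) and (d) give $\tilde r\le r/20+\sqrt{B/19}$. Therefore

$$45\tilde r^2\le\tfrac14r^2+5B\le\tfrac14r^2+10(\tilde J-\varrho J)+15\gamma^2Z.\tag{17}$$

Combining (14), (16) and (17) with $1-\varrho\le2\alpha$ yields

$$\widetilde W\le W-\tfrac\alpha2\mathcal E-23r^2-\tfrac\gamma8Z\le(1-c\alpha)W-cD_t^2.$$

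Finally, $x^+-\tilde x=u^+-u$, and this vector has norm at most $Cs_t$. By Lemma V.1, moving to $(u^+,x^+)$ changes each of $\sqrt{\psi(\hat y^+)}$, $\sqrt\mu\,\|w^+-Y\|$, $\tilde r$ and $\tilde g$ by at most $Cs_t$. Also $\|m^+\|\lesssim\sqrt{\widetilde W}$. Thus $W^+\le\widetilde W+Cs_t\sqrt{\widetilde W}+Cs_t^2$, which proves (12). ∎

### C. Main Convergence Theorem

**Theorem V.1.** *Suppose Assumption II.1 holds, and fix a criterion. Run either configuration of Algorithm 1 on the components $f_i/l$ with $\eta=c_0\sqrt\alpha/\nu$, where $c_0>0$ is a sufficiently small absolute constant. Then, for some $t_0=O(\alpha^{-1}\log(2\kappa))$,*

$$\sum_{t\ge t_0}S(x_{tn})^2\le\frac{C\nu\,l\Delta}{\sqrt\alpha}.$$

*Proof.* Let $\tau=\eta/\alpha$. Since $\gamma\mu\le\alpha\le1$,

$$c_0/\kappa\le\tau\le16c_0\sqrt\kappa/\nu\le16c_0.$$

For small $c_0$, Young's inequality turns (12) into

$$W_{t+1}\le(1-c\alpha)W_t-cD_t^2+C\alpha\tau^2\Gamma_t^2.\tag{18}$$

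Hence $W_t\le W_t'+W_t''$, where

$$W_t'=(1-c\alpha)^tW_0,\qquad W_t''=C\alpha\tau^2\sum_{i<t}(1-c\alpha)^{t-1-i}\Gamma_i^2.$$

In particular, $\sum_{t<T}W_t''\le C\tau^2\sum_{t<T}\Gamma_t^2$.

Let $M_t=M(u_{tn})-\Phi^*$. Then $M_0\le\mathcal P_0$ and $\Gamma_t\lesssim\sqrt{M_t}$. Smoothness of $M$ and (11) give

$$M_{t+1}\le M_t-\tfrac34\eta\Gamma_t^2+C\eta W_t''+C\eta\Gamma_t\sqrt{W_t'}+C\eta^2W_t'.$$

Sum over $t<T$ and absorb the terms $W_t''$. For every $T\ge1$ we obtain

$$M_T+\frac\eta2\sum_{t<T}\Gamma_t^2\le M_0+C\tau\sqrt{W_0}\,\max_{t<T}\sqrt{M_t}+C\tau^2W_0.$$

Apply this first at an index that maximizes $M_t$ over $t\le T$. It gives $\max_{t\le T}M_t\lesssim M_0+\tau^2W_0$. Substituting back,

$$\eta\sum_{t\ge0}\Gamma_t^2\lesssim\mathcal P_0+\tau^2\|\nabla_xf(z_0)\|^2\lesssim\Delta.\tag{19}$$

For MS, the last step is the definition of $\Delta$. For OS, it follows from $\tau^2\lesssim1/\kappa$ and

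$$\|\nabla_xf(z_0)\|^2\le2\|\nabla\Phi(x_0)\|^2+2\|y_0-y^*(x_0)\|^2\lesssim\kappa\mathcal P_0.$$

In both cases $W_0\lesssim\kappa\Delta$. Now fix $c_0$, and let $t_0$ be the least integer with $(1-c\alpha)^{t_0}\le\kappa^{-2}$. By (19), $W_{t_0}\lesssim\tau\Delta$. Summing (18) from $t_0$ gives

$$\sum_{t\ge t_0}(\alpha W_t+D_t^2)\lesssim\tau\Delta.\tag{20}$$

For OS, strong concavity gives $S(x_{tn})\le\|\nabla_xf(z_{tn})\|+\kappa D_t$. For MS, smoothness gives $S(x_{tn})\le\Gamma_t+20\|x_{tn}-u_{tn}\|$. By (11), in either case

$$S(x_{tn})^2\lesssim\Gamma_t^2+W_t+\nu^2D_t^2.$$

By (19) and (20), the sum over $t\ge t_0$ is at most $C(1/\eta+\tau/\alpha+\nu^2\tau)\Delta\lesssim\nu\Delta/\sqrt\alpha$. ∎

**Corollary V.1.** *Under Assumption II.1, for every sequence of permutations, the shuffled configuration reaches an $\epsilon$-stationary anchor within*

$$O\big(\kappa\log(2\kappa)+\nu\sqrt\kappa\,l\Delta\epsilon^{-2}\big)$$

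*epochs. The exact configuration does so within*

$$O\big(\sqrt\kappa\log(2\kappa)+\nu\kappa^{1/4}l\Delta\epsilon^{-2}\big)$$

*full-gradient steps.*

**Remark V.1.** An epoch costs $\Theta(n)$ component gradients. In the regime of Corollary IV.1, the optimal cost of a single-loop rule is therefore $\Theta(n\kappa^{3/2}l\Delta\epsilon^{-2})$ for OS and $\Theta(n\kappa l\Delta\epsilon^{-2})$ for MS. Exact gradients improve these costs by factors of order at least $\kappa^{1/4}$ and $\kappa^{1/2}$, respectively.

**Remark V.2.** Fading memory cannot be dropped from Theorem IV.1. A method with a counter modulo $n$ can move once per epoch and run the exact configuration on the anchor gradients. Likewise, Katyusha X [24] applies momentum between epochs when minimizing sums of nonconvex functions.

**Remark V.3.** Smoothing was combined with dual momentum in the extragradient method of [12]. We analyze the exact configuration because the comparison requires a method that satisfies Definition III.1. We do not claim that its exponent $5/4$ is optimal.

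## VI. Conclusion

We determined the best order-independent guarantee that fading-memory, equivariant rules can obtain from the shuffled variance-reduced estimator over long horizons. For stationarity of the iterates, the exponent of $\kappa$ in [1] can be lowered from $2$ to $3/2$ and no further. For Moreau stationarity the optimal exponent is $1$, whereas exact gradients allow $1/2$. The corresponding exponents in expectation under random reshuffling, and for rules that request several estimates per step, are not settled here.
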